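# The Exact Price of Bayesian Sampling for Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an agent can explore when its only access to its prior is a black box that samples models from the posterior. Our algorithm, **TOSS** (Train On Sampled Set), draws a set of models, runs a learner designed for that set alone, and repeats. For every prior on $N$ models, sets of roughly $N^{1/k}$ samples suffice to find a near-optimal policy in $k$ times as many episodes as the Bayes-optimal learner needs, plus the cost of testing $k$ policies. No structure is assumed. We also prove a matching lower bound: with $N^\beta$ samples, the best possible factor is exactly $\lceil 1/\beta\rceil$, provided $1/\beta$ is not an integer and the other parameters are $N^{o(1)}$. The same reduction converts algorithms that enumerate a model class into ones that examine polylogarithmically many models, and it extends to regret on a single trajectory without resets.

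## 1 INTRODUCTION

A prior over environments determines an optimal way to explore (Duff, 2002). Useful priors, however, are usually too large to write down, and an agent knows them only through an inference procedure. Asmuth et al. (2009) proposed to treat that procedure as a black box that returns posterior samples, and to build exploration as a separate module on top of it. How much does this separation cost? Three lines of work bear on the question, which we call *optimistic*, *sampled-lookahead*, and *whole-class* approaches.

Optimistic approaches act as though a sampled model were correct (Strens, 2000), or, like **BOSS** (Asmuth et al., 2009), as though the best parts of several were. They have strong guarantees for tabular problems (Osband et al., 2013; Goo & Hong, 2026) and under structural conditions (Agarwal & Zhang, 2022). They can be arbitrarily far from Bayes-optimal on other priors, because they pass over actions that are informative but optimal in no model (Russo & Van Roy, 2014).

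Sampled-lookahead approaches plan how to learn within a sample. The closest to ours is **MC-BRL** (Wang et al., 2012), which draws models once from the prior and solves the resulting belief-space problem. Its error bound grows with the size of the computed policy. Tamar et al. (2022) show that training on a single sample can require exponentially many models.

Whole-class approaches need no structure. The decision-estimation coefficient (Foster et al., 2021; 2023) characterizes the minimax complexity of a class of $N$ episodic environments, roughly up to a factor $\ln N$ in the number of episodes. Active learning has analogous results (Dasgupta, 2004; Price & Zhou, 2023). These algorithms optimize over the entire class, which a sampler does not expose.

This paper gives a sampling algorithm (Section 2) that competes with the Bayes-optimal learner on every prior. With $K$ samples per set, its overhead is $O(1+\ln N/\ln K)$ once $K$ exceeds a polynomial threshold (Section 3). We show that no black-box agent does better, and we identify the exact overhead when the number of samples is a power of $N$ (Section 4). For example, $N^{0.51}$ samples bring an agent within a factor of two of Bayes-optimal, and $N^{0.99}$ samples cannot improve on two. We then treat regret without resets (Section 5).

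The sample–solve–reweight pattern is due to Clarkson (1995), who used it for linear programming. Our first lemma combines a PAC-Bayesian change of measure (Catoni, 2007) with the likelihood-ratio truncation used to analyze importance sampling (Chatterjee & Diaconis, 2018). The new point is that overfitting to the sample need not be prevented or even detected. When it does harm, the agent has learned about $\ln K$ nats about the environment, and that cannot happen often.

As in the analysis of **BOSS**, we assume that the sampler is exact and that the environment is drawn from the prior. Our bounds count experience and sampler calls. Computing the best learner for a sampled set may be intractable, but the reduction accepts any method for that step and inherits its guarantee.

## 2 TOSS: TRAIN ON SAMPLED SET

Asmuth et al. (2009) identify three design choices for a sampling method: the timing of the samples, their number, and the way they are combined. **TOSS** samples on a fixed schedule and leaves the combining to a module that we call the *trainer*.

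All models are Markov decision processes (MDPs) with a common countable state space, a common start state, and $A\ge2$ actions. Rewards lie in a countable subset of $[0,1]$. Until Section 5, interaction consists of episodes of $H$ steps, each with total reward in $[0,1]$. The true model $m^*$ is drawn from a prior $\mu$. A policy is $\epsilon$-optimal in $m$ if its value is at least $V_m^*-\epsilon$. All selection rules are assumed measurable.

A *learner* interacts for $n$ episodes and then names a policy. Its *loss* on $m$ is the probability that this policy is not $\epsilon$-optimal in $m$. The *Bayes-optimal sample complexity* $n^*(\epsilon,\delta)$ is the least $n$ for which some learner has expected loss at most $\delta$ under $\mu$. That learner may know $\mu$ completely and use unlimited computation.

A trainer maps a list $m_1,\dots,m_K$ to a learner. It has *risk at most $x$* if there is a function $g\ge0$ with $\mathbb E_\mu g\le x$ such that, on every list, the learner's average loss over the list is at most $\frac1K\sum_i g(m_i)$. Nothing is required on models outside the list. Two cases matter most.

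- The *optimal trainer* minimizes average loss over the list. If $n\ge n^*(\epsilon,\delta)$, it has risk at most $\delta$: take $g$ to be the loss of the Bayes-optimal learner. This trainer does not need to know $\mu$.
- An algorithm for finite classes that has loss at most $\delta$ on every listed model has risk at most $\delta$, with $g$ constant.

**Algorithm 1 TOSS**

```
Inputs: K, J, n, n'
for phases j = 1, ..., J do
    Draw K models independently from the posterior given all data so far.
    Give them to the trainer to obtain a learner.
    Run the learner for n episodes, obtaining a policy π_j.
    Run π_j for n' episodes and record its mean return.
end for
Return the policy with the largest mean return.
```

The algorithm uses $J(n+n')$ episodes, $JK$ samples, and $J$ calls to the trainer.

## 3 ANALYSIS

For a trajectory $h$, let $L_m(h)$ be the product of the probabilities that $m$ assigns to the observed rewards and transitions. For a distribution $\nu$ over models, let $L_\nu(h)=\mathbb E_{m\sim\nu}L_m(h)$.

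Any randomized, history-dependent agent $\mathcal A$ generates $h$ in $m$ with probability $\mathcal A(h)L_m(h)$, where $\mathcal A(h)\in[0,1]$ does not depend on $m$. This includes agents that draw posterior samples, because the law of those samples depends only on the observed history.

We say that $\mu$ has *effective size* at most $N$ if, for every agent, the trajectory $h$ of the whole run satisfies
$$\mathbb E\left[L_{m^*}(h)/L_\mu(h)\right]\le N. \tag{1}$$
A prior on $N$ models qualifies, since $L_m/L_\mu\le1/\mu(m)$. Section 3.2 covers continuous priors. We assume (1) in all upper bounds.

### 3.1 A GENERAL SAMPLE COMPLEXITY BOUND FOR TOSS

The first lemma says that performance on the sampled set carries over to the true model, except on trajectories that greatly increase the true model's posterior weight.

**Lemma 3.1** *Fix a distribution $\nu$, a start state, a rule that stops every trajectory within $\tau$ steps, a function $\ell_m(h)\in[0,1]$, and $\Gamma>0$. Let $m^*,m_1,\dots,m_K$ be independent draws from $\nu$. Let $\mathcal A$ be any agent chosen on the basis of $m_1,\dots,m_K$, and let $h$ be its trajectory in $m^*$. Then*
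$$\mathbb E\Big[\ell_{m^*}(h)\,\mathbb I\big(L_{m^*}(h)\le\Gamma L_\nu(h)\big)\Big]\le 2\,\mathbb E[\hat\ell\,]+\frac{2\Gamma\tau\ln A}{K},$$
*where $\hat\ell=\frac1K\sum_i\sum_h\mathcal A(h)L_{m_i}(h)\ell_{m_i}(h)$.*

**Proof.** For stopped trajectories with $L_\nu(h)>0$, define
$$f_m(h)=\ell_m(h)\,\frac{L_m(h)}{\Gamma L_\nu(h)}\,\mathbb I\big(L_m(h)\le\Gamma L_\nu(h)\big)\in[0,1].$$
Let $\bar f(h)=\mathbb E_{m\sim\nu}f_m(h)$ and $Z(h)=\frac K2\bar f(h)-\sum_i f_{m_i}(h)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E e^{-f_{m_i}(h)}\le e^{-\bar f(h)/2}$. By independence, $\mathbb E e^{Z(h)}\le1$ for each fixed $h$.

Let $P^{\mathcal A}(h)=\mathcal A(h)L_\nu(h)$, and let $P^U$ be the corresponding distribution for the agent that acts uniformly at random. Then $P^{\mathcal A}\le A^\tau P^U$, whichever agent is chosen. Jensen's inequality gives
$$\sum_hP^{\mathcal A}(h)Z(h)\le\ln\sum_hP^{\mathcal A}(h)e^{Z(h)}\le\tau\ln A+\ln\sum_hP^U(h)e^{Z(h)}.$$
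Because $P^U$ does not depend on the samples, the last logarithm has expectation at most zero, again by Jensen's inequality.

Finally, $\Gamma\,\mathbb E\sum_hP^{\mathcal A}(h)\bar f(h)$ equals the left side of the lemma, and $\Gamma\sum_hP^{\mathcal A}(h)\sum_if_{m_i}(h)\le K\hat\ell$. Multiplying by $2\Gamma/K$ and rearranging proves the claim. □

Now divide a run into consecutive phases. Let $\nu_j$ be the posterior at the start of phase $j$, and let $h_j$ be the trajectory of that phase. Put $\Lambda_j=L_{m^*}(h_j)/L_{\nu_j}(h_j)$. We call the phase *revealing* if $\Lambda_j>\Gamma$ and *ordinary* otherwise. The agent does not know which phases are revealing.

**Lemma 3.2** *Suppose there are at most $J$ phases. Let $1\le k\le J$, $\delta\in(0,1)$, and*
$$\Gamma=\frac{eJ}{k}\left(\frac N{\delta^2}\right)^{1/k}. \tag{2}$$
*With probability at least $1-\delta$, fewer than $k$ phases are revealing.*

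**Proof.** Pad the run to $J$ phases with empty ones, for which $\Lambda_j=1$. Given $m^*$ and everything preceding the first action of phase $j$, the expectation of $1/\Lambda_j$ is at most $\sum_h\mathcal A(h)L_{\nu_j}(h)=1$, where $\mathcal A$ is the agent used in that phase.

Let $z=k\Gamma/J\ge1$. Set $Y_j=z/\Lambda_j$ in revealing phases and $Y_j=1/\Lambda_j$ in ordinary ones. In both cases $Y_j\le1/\Lambda_j+k/J$, so
$$\mathbb E\prod_jY_j\le(1+k/J)^J\le e^k.$$
By Bayes' rule, $\prod_j\Lambda_j=L_{m^*}(h)/L_\mu(h)$, which has mean at most $N$.

If $R$ phases are revealing, then $z^R=\prod_jY_j\prod_j\Lambda_j$. The Cauchy–Schwarz inequality gives $\mathbb E z^{R/2}\le\sqrt{e^kN}$. Markov's inequality then gives $\Pr(R\ge k)\le\sqrt{e^kN/z^k}=\delta$. □

**Theorem 3.1** *Let the trainer have risk at most $\delta$. Fix $\epsilon'\in(0,1]$ and integers $1\le k\le J$. With $\Gamma$ as in (2), choose*
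$$n'=\left\lceil\frac{\ln(J/\delta)}{2\epsilon'^2}\right\rceil,\qquad\tau=(n+n')H,\qquad K\ge\frac{\Gamma\tau\ln A}{\delta}.$$
*After $J(n+n')$ episodes, **TOSS** returns an $(\epsilon+2\epsilon')$-optimal policy, except with probability at most*
$$\left(2+\frac{6J}{J-k+1}\right)\delta.$$
*This is $(6k+2)\delta$ for $J=k$ and less than $14\delta$ for $J=2k$. With the optimal trainer, one may take $n=n^*(\epsilon,\delta)$.*

**Proof.** For a phase with trajectory $h$, let $\ell_m(h)=1$ if the mean return of the last $n'$ episodes is below $V_m^*-\epsilon-\epsilon'$, and let $\ell_m(h)=0$ otherwise. Call the phase *poor* if $\ell_{m^*}(h)=1$.

Condition on everything before the samples of phase $j$ are drawn. Then $m^*$ and these samples are independent draws from $\nu_j$. By Hoeffding's inequality and the definition of risk, the agent used in this phase has
$$\hat\ell\le\frac1K\sum_ig(m_i)+\delta.$$
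Also, $\mathbb E g(m_i)=\mathbb E g(m^*)\le\delta$ after averaging over the past. Lemma 3.1 therefore shows that phase $j$ is both ordinary and poor with probability at most $2(\delta+\delta)+2\delta=6\delta$.

If fewer than $k$ phases are revealing and all phases are poor, at least $J-k+1$ phases are ordinary and poor. By Markov's inequality, this has probability at most $6J\delta/(J-k+1)$. Lemma 3.2 excludes $k$ or more revealing phases at a cost of $\delta$. At a further cost of $\delta$, Hoeffding's inequality ensures that no recorded mean exceeds the value of its policy by more than $\epsilon'$.

Outside these events, the largest recorded mean is at least $V_{m^*}^*-\epsilon-\epsilon'$. The returned policy thus has value at least $V_{m^*}^*-\epsilon-2\epsilon'$. □

The proof uses neither independence between state–action pairs nor the Markov property within an episode. It applies unchanged to partially observable models.

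Small sets are handled by taking
$$k=\left\lceil\frac{2\ln(N/\delta^2)}{\ln K}\right\rceil,\qquad J=2k. \tag{3}$$
Then $\Gamma\le2e\sqrt K$, so the theorem applies whenever $K\ge(2e\tau\ln A/\delta)^2$.

### 3.2 THE EFFECTIVE SIZE OF A PRIOR

The left side of (1) is at most $\sum_h\mathcal A(h)\sup_mL_m(h)$, a form of Shtarkov's (1987) sum. Suppose that a run has $T$ steps and that every likelihood depends on $h$ only through $d$ event counts. The trajectories sharing one count vector contribute $\sup_m\Pr_m(\text{that vector})\le1$ to the sum. We may therefore take $N=(T+1)^d$ for any prior on such models.

For example, consider the state-cluster models of Asmuth et al. (2009), with $S$ states, known rewards, $G$ observable outcomes, and at most $C$ clusters. Summing over cluster assignments allows $\ln N=S\ln C+CAG\ln(T+1)$.

The prior may also be inaccurate. If the environment is actually drawn from a distribution $\mu'\le\lambda\mu$, the failure probability increases by a factor of at most $\lambda$. It suffices to apply Theorem 3.1 with $\delta/\lambda$ in place of $\delta$.

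### 3.3 OTHER TRAINERS

Many algorithms for finite model classes use a number of episodes logarithmic in the class size, but must enumerate the class (e.g., Sun et al., 2019). Given a sampler, the enumeration can be removed while keeping the logarithmic bound, now as a Bayesian guarantee.

**Corollary 3.1** *Let $\epsilon\in(0,1]$. Suppose that, for every $K\ge2$, a trainer has risk at most $\delta$ with $n\le d\ln K$. Then, for some $K$ polynomial in $d,H,\ln A,1/\epsilon,1/\delta$ and $\ln N$, **TOSS** finds a $3\epsilon$-optimal policy with probability at least $1-14\delta$ in*
$$O\big((d+\epsilon^{-2})\ln(NK/\delta)\big)$$
*episodes.*

**Proof.** Use (3) with $\epsilon'=\epsilon$. If $K\ge2k/\delta$, then $n+n'=O((d+\epsilon^{-2})\ln K)$. This condition and $K\ge(2e\tau\ln A/\delta)^2$ both hold for some $K$ of the stated size. In the product $2k(n+n')$, the factor $\ln K$ cancels the denominator of (3). □

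Thus, if the trainer and its learners take time polynomial in the number of listed models, **TOSS** needs only polylogarithmic time in $N$, apart from the work of the sampler.

The next consequence involves no prior. It says that a class can be hard to learn only if a small subclass is hard.

**Corollary 3.2** *Let $\mathcal M$ be a class of $N$ models. Set $k=\lceil\ln(N/\delta^2)\rceil$ and $J=2k$, take $n'$ and $\tau$ as in Theorem 3.1, and let $K=\lceil2e^2\tau\ln A/\delta\rceil$. Suppose every subclass of at most $K$ models has an $n$-episode learner with loss at most $\delta$ on each member. Then a single learner using $2k(n+n')$ episodes returns an $(\epsilon+2\epsilon')$-optimal policy with probability at least $1-14\delta$ on every model in $\mathcal M$.*

**Proof.** Here $\Gamma\le2e^2$, so Theorem 3.1 applies to every prior on $\mathcal M$, with a common failure bound strictly below $14\delta$. The vectors of failure probabilities attainable by randomized learners form a convex subset of $[0,1]^N$. The minimax theorem gives the claim. □

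## 4 A MATCHING LOWER BOUND

A *black-box agent* is told a family of priors, but can access the actual prior only through the sampler. In each call, it submits a trajectory no longer than its run. It receives a complete model drawn from the corresponding posterior, or is told that the trajectory is impossible. The trajectory may be imagined, so this definition includes sample-based lookahead search (e.g., Guez et al., 2012). Computation is unlimited.

Our hard instance has many doors. Opening one takes about $n$ episodes and yields a key. The key behind one special door determines an optimal action, while the other keys only narrow down the model. We arrange that $Q$ samples do not show which door is special.

### 4.1 THE CONSTRUCTION

Fix $\eta\in(0,1/8)$ and integers $k,Q\ge2$. Let $u$ be the least integer such that
$$u\ge2/\eta^3\qquad\text{and}\qquad u_0:=\lceil\log_2(ku/\eta)\rceil\le\eta u.$$
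For an integer $n\ge2(u+1)$, define
$$T=\lfloor(1-4\eta)kn\rfloor,\qquad\rho=\frac{(1+\eta)(u+1)}n,\qquad c=k(u-u_0),$$
$$\kappa=\lceil\log_2(4Q/\eta)\rceil,\qquad N_1=\lceil2\kappa TQ^{k-1}/\eta\rceil,\qquad D=\lfloor2Q\ln N_1/\eta^2\rfloor+1,$$
$$M=D(u+2^u),\qquad N_2=\lceil4^cc\ln(2M)/\eta^2\rceil.$$
Let $q$ be the least prime that is at least $N_1^2(Q+1)T/\eta$. We regard the *indices* $i\in[N_1]$ as distinct elements of $\mathbb F_q$.

Each door $d\in[D]$ has a key function $f_d:[N_1]\to[Q]$. There are also $N_2$ *tables*, each assigning a $u$-bit address to every door. The key functions and tables are public and will be fixed by Lemma 4.1.

For $y\in\mathbb F_q^{N_1}$, the prior $\mu_y$ is uniform over models $(i,j)\in[N_1]\times[N_2]$. An episode consists of one action, of one of three types.

- A *read* shows one chosen bit of one door's address in table $j$.
- An *attempt* names a door $d$ and an address. If the address agrees with table $j$, the door opens and shows $f_d(i)$. Otherwise it stays closed.
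- A *guess* names a polynomial $p$ over $\mathbb F_q$ of degree below $\kappa$. It earns reward 1 if $p(i)=y_i$, and reward 0 otherwise.

The $M$ reads and attempts are called *probes*. A probe earns no reward. It is answered with probability $\rho$, independently of everything else, and otherwise shows a blank. Observations are encoded in the next state. Every model has optimal value 1.

The family consists of the priors $\mu_y$ for which
$$y_i=p_{f_{d^*}(i)}(i)\quad\text{for all }i, \tag{4}$$
for some door $d^*$ and polynomials $p_1,\dots,p_Q$ of degree below $\kappa$. Polynomials hide $d^*$ as they hide a secret in Shamir's (1979) scheme. The tables form a small, almost independent sample space in the sense of Naor and Naor (1993).

Call a door *crowded* by a set of indices if $\kappa$ of them have the same key at that door.

**Lemma 4.1** *The key functions and tables can be chosen so that:*

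*(a) every set of at most $Q$ indices crowds at most $\eta D$ doors;*

*(b) any adaptive strategy that makes at most $c$ answered probes, against a table chosen uniformly from the $N_2$ tables, opens $k$ distinct doors with probability at most $2\eta$.*

**Proof.** (a) Choose all keys independently and uniformly. A given set crowds a given door with probability at most
$$Q\binom Q\kappa Q^{-\kappa}\le Q/\kappa!\le\eta/2.$$
By Hoeffding's inequality, it crowds more than $\eta D$ doors with probability at most $e^{-D\eta^2/2}<N_1^{-Q}$. There are at most $N_1^Q$ nonempty sets to consider, so a suitable choice exists.

(b) First consider a table of independent uniform bits. Call an attempt *blind* if at least $u_0$ bits of its door's address are unread. Run the strategy with all blind attempts declared failures. In this run, the unread bits at a blind attempt are uniform given the past, so the attempt names the correct address with probability at most $2^{-u_0}$. The modified and true runs therefore agree except with probability $c2^{-u_0}\le\eta$. In the modified run, each opened door requires more than $u-u_0$ reads, so $k$ doors cannot be opened.

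Now draw $N_2$ such tables independently. A table gives each probe a binary outcome: the bit read, or whether the door opens. There are $(2M)^c$ lists of $c$ probes with outcomes, and
$$(2M)^c\exp(-2N_2\eta^24^{-c})<1.$$
By Hoeffding's inequality, some choice of tables makes the frequency of every such list exceed its probability under independent bits by at most $\eta2^{-c}$. A deterministic strategy, padded to $c$ probes, has at most $2^c$ possible lists. Its success probability thus increases by at most $\eta$. Averaging covers randomized strategies. □

### 4.2 THE COST OF BLACK-BOX ACCESS

**Lemma 4.2** *Choose $d^*,p_1,\dots,p_Q$ in (4) independently and uniformly. Consider a black-box agent that makes at most $Q$ calls in $T$ episodes. The probability that it earns a reward while at most $c$ probes have been answered is at most $6\eta$.*

**Proof.** We may let the sampler return $(i,j,y_i)$, which determines the model. Call $i$ *exposed* once it has been returned.

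In the *masked game*, a guess $p$ pays under index $i$ only if $i$ is currently exposed and $p(i)=y_i$. This rule is used both by the environment and by the sampler when it evaluates a submitted trajectory. The *null game* is the masked game with the $y_i$ independent, uniform, and independent of $d^*$.

*Reduction to the null game.* Stop the masked game when the exposed indices crowd $d^*$. Its transcript depends on $y$ only through exposed values. Before the stop, at most $\kappa-1$ values of each polynomial in (4) are exposed. Any $\kappa$ values of a uniform polynomial of degree below $\kappa$ are independent and uniform. Hence each unexposed $y_i$ is uniform given the transcript, $d^*$, and the true pair $(i^*,j^*)$.

This has two consequences. First, the agent plays or submits at most $(Q+1)T$ guesses. The probability that one of them, before the stop, agrees with $y$ at a currently unexposed index is at most $N_1(Q+1)T/q\le\eta$. Until such an agreement occurs, the real and masked games coincide.

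Second, the masked and null games have the same law up to the stop. In the null game, the exposed set is independent of $d^*$, so Lemma 4.1(a) bounds the probability of stopping by $\eta$. It therefore suffices to prove a bound of $4\eta$ in the null game.

*The null game.* The probability that some polynomial of degree below $\kappa$ agrees with $y$ at $2\kappa+1$ indices is at most
$$q^\kappa N_1^{2\kappa+1}q^{-(2\kappa+1)}\le(N_1^2/q)^{\kappa+1}\le\eta.$$
Fix a $y$ for which this does not happen. Also fix the randomness of the agent and sampler, and the coins that decide which probes are answered. The actions are now a deterministic function of the real observations, and $(i^*,j^*)$ remains uniform. End the run at the first reward or just before the $(c+1)$st answered probe.

For each fixed $i^*$, Lemma 4.1(b) shows that $k$ doors are opened with probability at most $2\eta$.

For each fixed $j^*$, consider the part of the run before a $k$th door opens. The observations preceding any guess in this part are determined by the values of at most $k-1$ keys. All these guesses therefore belong to a list of at most $TQ^{k-1}$ polynomials that does not depend on $i^*$. Each agrees with $y$ at no more than $2\kappa$ indices. One of them pays with probability at most $2\kappa TQ^{k-1}/N_1\le\eta$. The three contributions total $4\eta$. □

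**Theorem 4.1** *For every $\eta\in(0,1/8)$ there is a constant $C$ with the following property. For all integers $k,Q\ge2$ and $n\ge C\ln k$, there is a finite family of priors with $H=1$ and $\ln A\le Ck\ln^2(Qn)$, each supported on at most*
$$k^{Ck}\,Q^{k-1}\,n\ln^2(Qn)$$
*models of optimal value 1, such that:*

*(a) every prior in the family has $n^*(0,\eta)\le n$;*

*(b) for every black-box agent making at most $Q$ calls, there is a prior in the family under which the agent earns no reward in $\lfloor(1-4\eta)kn\rfloor$ episodes, with probability at least $1-7\eta$.*

**Proof.** With constants depending on $\eta$, we have $u=O(\ln k)$, $\kappa=O(\ln Q)$, and $\ln M=O(\ln(kQn))$. Bertrand's postulate gives $\ln q=O(k\ln(Qn))$. The size bounds follow, since there are at most $N_1N_2$ models and $A=M+q^\kappa$ actions.

(a) A learner that knows the prior reads the address of $d^*$, opens that door, and names the polynomial belonging to the key it sees. This requires $u+1$ answered probes. The number answered in $n$ tries is binomial with mean $(1+\eta)(u+1)$. By Chebyshev's inequality, it falls below $u+1$ with probability at most $2/(\eta^2u)\le\eta$.

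(b) The number of probes answered in $T$ episodes is dominated by a binomial variable with mean $T\rho\le(1-2\eta)ku$. Since $c\ge(1-\eta)ku$, Chebyshev's inequality shows that it exceeds $c$ with probability at most $1/(\eta^2ku)\le\eta$. By Lemma 4.2, the probability of any reward is at most $7\eta$ on average over the family. The same bound must hold for some member. □

The two theorems meet, including in the leading constant.

**Corollary 4.1** *Fix $\beta,\delta\in(0,1)$ with $1/\beta$ not an integer, and let $k=\lceil1/\beta\rceil$. Consider priors on at most $N$ models as $N\to\infty$. Suppose that $n\ge n^*(\epsilon,\delta)$, that $n$, $H$ and $\ln A$ are $N^{o(1)}$, and that $n\epsilon'^2\to\infty$ with $\epsilon'\le1$. For large $N$:*

*(a) With at most $N^\beta$ calls and $(k+o(1))n$ episodes, **TOSS** returns an $(\epsilon+2\epsilon')$-optimal policy with probability at least $1-(6k+2)\delta$.*

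*(b) For every $\xi>0$, there are families of such priors, with $\epsilon=0$ and $\epsilon'=1/4$, on which no black-box agent with $N^\beta$ calls and $(k-\xi)n$ episodes can guarantee an $(\epsilon+2\epsilon')$-optimal policy with probability above $\xi$.*

**Proof.** (a) Apply Theorem 3.1 with the optimal trainer and $J=k$. Then $n'=o(n)$, and $N^{1/k+o(1)}$ calls suffice. This is below $N^\beta$ because $1/k<\beta$.

(b) Apply Theorem 4.1 with $Q=\lfloor N^\beta\rfloor$, $n=\lceil\ln N\rceil$, and $\eta<\min\{1/8,\delta,\xi/(14k)\}$. The number of models is at most $N^{\beta(k-1)+o(1)}\le N$. For large $N$, we have $(k-\xi)n\le T-1$, so the agent can execute its returned policy once within $T$ episodes. A $1/2$-optimal policy earns a reward with probability at least $1/2$. It is therefore returned with probability at most $14\eta\le\xi$ under some prior in the family. □

For smaller budgets $Q\ge\ln N$, take $k$ to be a small constant times $\ln N/\ln Q$ and $n=\lceil C\ln k\rceil$. When $k\ge2$, Theorem 4.1 applies with $Q^{O(k)}\le N$ models. Together with (3), this shows that at fixed accuracy and confidence, the optimal overhead is $\Theta(1+\ln N/\ln Q)$, apart from the test episodes, once $Q$ exceeds a fixed polynomial in $n,H,\ln A$ and $\ln N$.

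## 5 LEARNING WITHOUT RESETS

We now consider a single trajectory of $T\ge2$ steps. Assume that every model $m$ has a gain $v_m\in[0,1]$ and a bias function $w_m$ with values in $[0,B]$, satisfying
$$v_m+w_m(s)=\max_a\mathbb E_m[r+w_m(s')\mid s,a].$$
Finite weakly communicating MDPs with bias span at most $B$ are examples. Define the gap
$$\Delta_m(s,a)=v_m+w_m(s)-\mathbb E_m[r+w_m(s')\mid s,a]\in[0,1+B].$$
We measure *regret* by the sum of these gaps. Its expectation differs from that of $Tv_m-\sum_tr_t$ by at most $B$.

The trainer now also receives the current state and returns a $\tau$-step agent, whose loss is its expected regret. The bound defining risk must hold from every state with the same $g$. The optimal trainer has risk at most $x$ for every $x$ exceeding
$$R^*(\tau)=\inf_{\mathcal A}\ \mathbb E_{m\sim\mu}\Big[\sup_s\ \mathbb E\big[\text{regret of $\mathcal A$ over $\tau$ steps in $m$ from $s$}\big]\Big].$$

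A revealing phase may be very costly, so we cut a phase short when it falls too far behind a reward rate already achieved. This safeguard resembles the one in conservative bandits (Wu et al., 2016). For $1\le k\le T$, put
$$\tau=\lceil T/k\rceil,\qquad\sigma=(1+B)\big(1+\sqrt{2\tau\ln T}\big),\qquad J=4k\big(2\lceil\log_2T\rceil+1\big).$$

**Algorithm 2** Continuing **TOSS**

```
Inputs: K, k, T, B.  Initialize v ← 0, n ← 1, b ← 2σ.
repeat (halting as soon as T steps have been taken)
    for each of 4k phases do
        Draw K posterior samples and train a τ-step agent on them.
        Run it for n steps, but cut the phase as soon as
            the sum of (v − reward) over the phase exceeds b.
    end for
    if at least 2k of these phases were cut then
        b ← 2b
    else
        v ← max over the uncut phases of (total reward − σ)/n
        n ← min(2n, τ)
    end if
```

**Theorem 5.1** *Let the trainer have risk at most $x$. Take $\Gamma$ from (2) with $\delta=1/T$, and let $K\ge J\Gamma\tau^2\ln A$. The expected regret of Algorithm 2 is at most $14Jx+8k\sigma+16(1+B)$. With the optimal trainer, it is*
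$$O\Big(k\ln T\cdot R^*(\lceil T/k\rceil)+(1+B)\sqrt{kT\ln T}\Big).$$

**Proof.** We first count phases. Since $v\le1$, a cut requires $b<\tau$, so $b$ doubles at most $\log_2T$ times. The other branch cannot be reached with $n=\tau$, because its uncut phases would take more than $T$ steps. It is therefore reached at most $\lceil\log_2T\rceil$ times. Allowing for one unfinished batch, at most $J$ phases begin.

Let $W$ be the total regret of the ordinary phases. Each phase's stopping rule is fixed before its samples are drawn, and stopping early cannot increase regret. Apply Lemma 3.1 conditionally on the past, with $\ell_m$ equal to the regret in $m$ divided by $(1+B)\tau$. Each phase contributes at most $2x+2(1+B)/J$ to $\mathbb EW$, so
$$\mathbb EW\le2Jx+2(1+B). \tag{5}$$

Write $v^*,w,\Delta$ for the quantities of $m^*$. We have
$$v^*-r_t=\Delta(s_t,a_t)+w(s_{t+1})-w(s_t)+\zeta_t,$$
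where $\zeta_t$ is a martingale difference with conditional range at most $1+B$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$,
$$\Big|\sum_t(v^*-r_t)-\sum_t\Delta(s_t,a_t)\Big|\le\sigma \tag{6}$$
on every time interval of length at most $\tau$.

Assume (6), and assume that fewer than $k$ phases are revealing. By Lemma 3.2, both hold with probability at least $1-2/T$. Three bounds then hold throughout the run.

First, $v\le v^*$. This is true initially, and (6) shows that an uncut phase has total reward at most $nv^*+\sigma$.

Second, $b\le2\sigma+4W/k$. By (6) and the first bound, a cut phase has regret above $b-\sigma\ge b/2$. Whenever $b$ is about to double, at least $k$ ordinary phases have just been cut, so $kb/2\le W$.

Third, $n(v^*-v)\le2W/k+4\sigma$. This is true initially. Whenever $v$ is updated, at least $k$ ordinary phases in the batch were uncut, and one of them has regret at most $W/k$. By (6), the new $v$ satisfies $n(v^*-v)\le W/k+2\sigma$. Afterwards, $n$ at most doubles.

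By (6) and the cutting rule, every phase therefore has regret at most
$$(b+1)+n(v^*-v)+\sigma\le6W/k+8\sigma.$$
Applying this bound to the revealing phases gives total regret at most $7W+8k\sigma$. The excluded event contributes at most $2(1+B)$ in expectation. Combining these bounds with (5) completes the proof. □

For example, take $k=\lceil\ln(NT^2)/\ln T\rceil$ and suppose $k\le T$. Then $K$ can be polynomial in $T$ and $\ln A$. A trainer with regret $\sqrt{d\tau\ln K}$ on $K$ models yields regret of order $(\sqrt d+1+B)\sqrt{T\ln(NT)}$, up to factors logarithmic in $T$ and $K$.

The factor $k$ is necessary here too. The models of Section 4 can be run without resets, with $B=0$. The informed agent there shows that $R^*(\tau)\le(u+1)/\rho\le n$ for every $\tau$. Theorem 4.1(b) nevertheless forces expected regret at least $(1-7\eta)\lfloor(1-4\eta)kn\rfloor$.

## 6 CONCLUSIONS

We showed that exploration under an arbitrary prior reduces to exploration over small sampled sets, and that this reduction makes the best possible use of a black-box sampler in the worst case over priors. Separating inference from decision making costs a factor of about $\ln N/\ln K$ in experience. When the trainer's own sample complexity is proportional to $\ln K$, this only restores the usual dependence on $\ln N$.

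Several questions remain. Our upper and lower bounds for regret differ by a factor $\ln T$. We have not treated the discounted mistake-count criterion used for **BOSS**, where an agent cannot in general test a candidate policy from the states it has left. Finally, the lower bound relies on a prior designed to hide its structure, and it would be useful to know which natural priors permit a constant overhead with polynomially many samples.
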